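# AN EXACT CONDITION ON THE SETS FOR STRONG CONVERGENCE OF BLOCK-ITERATIVE SCHEMES WITH REGULAR CUTTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block-iterative schemes for finitely many closed convex sets with non-empty intersection $C$ in a Hilbert space, with intermittent control and relaxation parameters in a compact subinterval of $(0,2)$. They are known to converge strongly when both the mappings and the family of sets are boundedly regular. We find a condition on the sets that is necessary and sufficient for strong convergence with all boundedly regular cutters having these fixed point sets. The same condition is necessary and sufficient for strong convergence with projections onto all closed convex outer approximations that converge in the Hausdorff distance. It requires regularity only in directions asymptotically orthogonal to $C$. It is strictly weaker than bounded regularity, and equivalent to it when $C$ is boundedly compact or affine. For arbitrary firmly nonexpansive mappings with prescribed fixed point sets, the exact condition is that the algebraic affine hull of $C$ has finite codimension.

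*2020 Mathematics Subject Classification:* 47H09, 47J25, 41A65, 90C25

*Keywords and phrases:* Common fixed points; block-iterative scheme; bounded regularity; cutter; strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, let $L=\{1,\dots,m\}$, and let $C_i$, $i\in L$, be closed convex subsets of $H$ with a common point. We consider the problem of finding a point

$$p\in C:=\cap_{i\in L}C_i. \tag{1}$$

If $C_i$ is the fixed point set of a mapping $T_i$, a basic method for (1) is the block-iterative scheme

$$x^{k+1}=x^k+\alpha_k\sum_{i\in L}\omega_i^k(T_ix^k-x^k),\qquad \omega_i^k\ge0,\quad \sum_{i\in L}\omega_i^k=1. \tag{2}$$

To solve a strongly monotone variational inequality over $C$, Buong and Dang [7] combined (2), for nonexpansive $T_i$, with a self-adaptive version of Yamada's steepest-descent step [16]. With this step, the convergence is strong whatever the sets are. Without it, the convergence may be only weak, as shown by Genel and Lindenstrauss [11] and, for metric projections, by Hundal [13]; see also [5]. Buong and Dang compare their result with the theorem of Butnariu and Censor [8] on almost simultaneous block-iterative projections, which needs one of the following hypotheses:

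(c$_1$) one of the sets meets the interior of the intersection of the others;

(c$_2$) at most one of the sets fails to be uniformly convex;

(c$_3$) all the sets are halfspaces;

(c$_4$) one of the sets is boundedly compact;

(c$_5$) $\dim H<\infty$.

Each of them implies that the family $\{C_i\}$ is *boundedly regular*: every bounded sequence with $\max_i d(y_n,C_i)\to0$ satisfies $d(y_n,C)\to0$ (see [2, 12]). This is the hypothesis on the sets in the general strong convergence theorems. Bauschke and Borwein [2] proved such a theorem for strongly focusing algorithms, Bauschke et al. [4] for boundedly regular averaged mappings, and Cegielski et al. [9] for regular sequences of quasi-nonexpansive mappings. De Bernardi and Miglierina [10] gave sufficient conditions for strong convergence of alternating projections onto perturbed sets.

A second group of results uses the size of a set instead of regularity. A Fejér monotone sequence converges strongly if $C$ has an interior point (see [3, 14]). Arakcheev and Bauschke [1] treated the relative interior, and Borwein et al. [6] used generating cones. All these conditions are sufficient ones. This leaves the question of exactly which families of sets guarantee strong convergence of (2).

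We answer it as follows. For $p\in C$, define the seminorm

$$|v|_p=\sup\{|\langle v,c-p\rangle| : c\in C,\ \|c-p\|\le1\}. \tag{3}$$

Let $J\subseteq L$ be the set of indices whose mappings are required to be boundedly regular. Our condition is:

**(R$_J$)** if $y_n\rightharpoonup p\in C$, $\ |y_n-p|_p\to0$, and $d(y_n,C_i)\to0$ for all $i\in J$, then $y_n\to p$.

Fix any intermittent control and any relaxation parameters in a compact subinterval of $(0,2)$. We prove the following statements.

- Scheme (2) converges strongly for all starting points and all boundedly regular cutters with $\mathrm{Fix}(T_i)=C_i$ if and only if (R$_L$) holds. The same is true for projections onto closed convex sets $C_i^k\supseteq C_i$ that converge to $C_i$ in the Hausdorff distance. Theorem 3.4 gives these equivalences for every $J$.
- Bounded regularity of the sets is necessary for these conclusions when $C$ is boundedly compact or affine, in particular when (1) has a unique solution (Corollary 3.5). It is not necessary in general (Section 4.2).
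- Scheme (2) converges strongly for all starting points and all firmly nonexpansive mappings with $\mathrm{Fix}(T_i)=C_i$ if and only if the algebraic affine hull of $C$ has finite codimension (Theorem 3.8).

The main work is in the necessity. We borrow from Hundal [13] the idea of leading the iterates along arcs that join consecutive vectors of an orthonormal sequence. In his example the sets are designed for this purpose. Here all $m$ sets are given, and each mapping must respect its own set. Lemmas 3.3 and 3.7 show how to divide the required motion among the mappings.

Section 2 collects definitions and auxiliary facts. Section 3 contains the theorems and their proofs, and Section 4 gives applications and examples.

## 2. Preliminaries

We write $B$ for the closed unit ball, $I$ for the identity and $P_D$ for the metric projection onto a non-empty closed convex set $D$. A mapping $T:H\to H$ is called

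- a *$D$-cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in H$ and $z\in D$, and a *cutter* if this holds with $D=\mathrm{Fix}(T)\ne\emptyset$;
- *firmly nonexpansive* if $2T-I$ is nonexpansive;
- *demiclosed* if $y_n\rightharpoonup y$ and $Ty_n-y_n\to0$ imply $Ty=y$;
- *boundedly regular* if $d(y_n,\mathrm{Fix}(T))\to0$ for every bounded sequence with $Ty_n-y_n\to0$.

The following facts are standard (see [3]). Projections and their convex combinations are firmly nonexpansive. If $T$ is firmly nonexpansive and has a fixed point, then $T$ is a demiclosed cutter and $I-T$ is nonexpansive. A $D$-cutter fixes every point of $D$. A convex combination of $D$-cutters is a $D$-cutter, even if the coefficients depend on $x$. For a $D$-cutter $T$, $z\in D$ and $\lambda\in[0,2]$,

$$\|x+\lambda(Tx-x)-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\|Tx-x\|^2. \tag{4}$$

Moreover,

$$\langle x-P_Dx,x\rangle\ge d(x,D)^2\quad\text{if }0\in D. \tag{5}$$

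By the convexity of $C$, the seminorm (3) satisfies

$$|\langle v,c-p\rangle|\le\max\{1,\|c-p\|\}\,|v|_p\quad\text{for all }c\in C. \tag{6}$$

**Lemma 2.1** (Opial; see [3]). *If $\lim_k\|x^k-c\|$ exists for each $c\in C$ and all weak sequential cluster points of $\{x^k\}$ lie in $C$, then $\{x^k\}$ converges weakly to a point of $C$.*

**Lemma 2.2** ([15]). *If the two-element subsets of an infinite set are divided into two classes, then some infinite subset has all its two-element subsets in the same class.*

Suppose that $0\in C$, and put $\sigma_i(g)=\sup_{c\in C_i}\langle g,c\rangle\in[0,\infty]$. We call $(g_i)_{i\in L}\in H^m$ an *$\varepsilon$-splitting* of $v\in H$ if

$$\Big\|v-\sum_i g_i\Big\|+\sum_i\sigma_i(g_i)\le\varepsilon.$$

Splittings can be added and multiplied by non-negative numbers, with the same operations applied to $v$ and $\varepsilon$. The next lemma is a form of the usual duality formula for an intersection.

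**Lemma 2.3.** *Let $0\in C$.*

(a) *If $|v|_0<\varepsilon$, then $v$ and $-v$ have $\varepsilon$-splittings.*

(b) *Let $(g_i)$ be an $\varepsilon$-splitting of $v$. Let $Z\subset H$ satisfy $\langle g_i,z\rangle\le0$ for all $z\in Z$ and $i\in L$, and put $D_i=\overline{\mathrm{co}}(C_i\cup Z)$. Then*

$$\langle v,x\rangle\le\varepsilon+\sum_i\|g_i\|\,d(x,D_i)\quad\text{for all }x\in B.$$

*Proof.* (a) Let $\varphi(v)$ be the infimum of the numbers $\varepsilon$ for which $v$ has an $\varepsilon$-splitting. Then $\varphi$ is sublinear, $0\le\varphi\le\|\cdot\|$, and $\varphi\le\sigma_i$ for each $i$. The Hahn–Banach theorem gives $c\in H$ with $\langle\cdot,c\rangle\le\varphi$ and $\langle v,c\rangle=\varphi(v)$. The bounds on $\varphi$ force $c\in C\cap B$, so $\varphi(v)\le|v|_0$. The same applies to $-v$.

(b) On $D_i$ we have $\langle g_i,\cdot\rangle\le\sigma_i(g_i)$. Hence $\langle g_i,x\rangle\le\sigma_i(g_i)+\|g_i\|d(x,D_i)$. It remains to sum over $i$ and use $\|x\|\le1$. □

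## 3. Main results

Throughout, we fix parameters $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,2)$ and weights $\omega_i^k\ge0$ with $\sum_i\omega_i^k=1$. The control is assumed to be *intermittent*: there are an integer $s\ge1$ and a number $\omega>0$ such that

$$\max_{k\le l<k+s}\omega_i^l\ge\omega\quad\text{for all }i\in L,\ k\ge0. \tag{7}$$

We allow variable mappings and summable perturbations in (2).

**Step 1** Choose $x^0\in H$ and set $k:=0$.

**Step 2** With $C_i$-cutters $T_i^k$, compute $y^k=x^k+\alpha_k\sum_{i}\omega_i^k(T_i^kx^k-x^k)$.

**Step 3** Put $x^{k+1}=y^k+b^k$, where $\sum_k\|b^k\|<\infty$. Increase $k$ by one and go to **Step 2**.

The scheme is *unperturbed* if all $b^k=0$. We call a family $\{T_i^k\}$ of $C_i$-cutters *$J$-admissible* if it has the following property. Whenever $i\in L$, $k_n\to\infty$, $\{y_n\}$ is bounded and $T_i^{k_n}y_n-y_n\to0$, all weak cluster points of $\{y_n\}$ lie in $C_i$, and in addition $d(y_n,C_i)\to0$ if $i\in J$.

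These two requirements correspond to weak regularity and regularity in [9]. For mappings $T_i^k=T_i$ independent of $k$, they say that $T_i$ is a demiclosed cutter with $\mathrm{Fix}(T_i)=C_i$, boundedly regular if $i\in J$.

Put $r_k^2=\sum_i\omega_i^k\|T_i^kx^k-x^k\|^2$ and $\alpha=\underline\alpha(2-\overline\alpha)$. By (4) and the convexity of $\|\cdot\|^2$,

$$\|y^k-c\|^2\le\|x^k-c\|^2-\alpha r_k^2\quad(c\in C),\qquad \|y^k-x^k\|\le2r_k. \tag{8}$$

We begin with three lemmas.

**Lemma 3.1.** *Let $\{T_i^k\}$ be $J$-admissible. Then any sequence $\{x^k\}$ generated by the scheme converges weakly to some $p\in C$. Moreover, $|x^k-p|_p\to0$, and $d(x^k,C_i)\to0$ for $i\in J$.*

*Proof.* For $c\in C$, (8) gives $\|x^{k+1}-c\|\le\|x^k-c\|+\|b^k\|$. So $\|x^k-c\|$ converges, and $\|y^k-c\|$ has the same limit. Hence $r_k\to0$ and $x^{k+1}-x^k\to0$.

Fix $i$. By (7), choose $l=l(k)\in[k,k+s)$ with $\omega_i^l\ge\omega$. Then $\|T_i^lx^l-x^l\|\le r_l/\sqrt\omega\to0$ and $x^{l}-x^k\to0$. By admissibility, all weak cluster points of $\{x^k\}$ lie in $C_i$, and $d(x^k,C_i)\to0$ if $i\in J$. Lemma 2.1 gives $x^k\rightharpoonup p\in C$.

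The set $K=C\cap(p+B)$ is weakly compact. There is a constant $M$ such that $\|x^{k+1}-c\|^2\le\|x^k-c\|^2+M\|b^k\|$ for all $c\in K$ and all $k$. Therefore the weakly continuous functions

$$c\mapsto\|x^k-p\|^2-2\langle x^k-p,c-p\rangle+M\sum_{l\ge k}\|b^l\|$$

form a non-increasing sequence on $K$. They converge pointwise to the constant $\lim_k\|x^k-p\|^2$. By Dini's theorem the convergence is uniform, which means that $|x^k-p|_p\to0$. □

To an orthonormal sequence $\{e_n\}_{n\ge1}$ we attach a *guide* $\{z_j\}_{j\ge0}$. Divide the quarter circle from $e_n$ to $e_{n+1}$ into $2^n$ equal arcs, and list all the division points in their natural order. If $z_j=\cos\theta\,e_n+\sin\theta\,e_{n+1}$ with $0\le\theta<\pi/2$, put

$$\tau_j=-\sin\theta\,e_n+\cos\theta\,e_{n+1},\qquad \delta_j=\pi2^{-n-1}<1.$$

Then $\|z_j\|=1$, $z_j\rightharpoonup0$, $\sum_j\delta_j^2<\infty$, and

$$z_{j+1}=\cos\delta_j\,z_j+\sin\delta_j\,\tau_j,\qquad \langle\tau_j,z_l\rangle\ge0\quad(l\ge j). \tag{9}$$

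**Lemma 3.2.** *Let $0\in C$ and let $\{z_j\}$ be a guide. For each $j$, let $S_{i,j}$, $i\in L$, be firmly nonexpansive mappings with $C_i\subseteq\mathrm{Fix}(S_{i,j})$, and put $R_j(x)=\max_i\|x-S_{i,j}x\|$. Suppose that there are $\rho_j\in(0,1]$ and $\tilde z_j\in H$ such that*

(a) *$\langle x,\tau_j\rangle\ge-2\delta_j$ whenever $x\in B$ and $R_j(x)\le\rho_j$;*

(b) *$\|\tilde z_j-z_j\|\le\delta_j^2$ and $R_j(\tilde z_j)\le\delta_j^2\rho_j^2$.*

*Then there are $j_0$ and integers $0=k_{j_0}<k_{j_0+1}<\cdots$ such that the unperturbed scheme with $x^0=z_{j_0}$ and $T_i^k=S_{i,j}$ for $k_j\le k<k_{j+1}$ does not converge strongly.*

*Proof.* Put $\Gamma=1+s^2(2+\omega^{-1/2})^2/\alpha$, and choose $j_0$ with $(13+8\Gamma)\sum_{j\ge j_0}\delta_j^2\le1/16$. By (8) with $c=0$, all the iterates below lie in $B$.

Suppose that $k_j$ and $x^{k_j}$ have been defined. For the moment, continue the scheme indefinitely with the mappings $S_{i,j}$. By (7), (8) and the nonexpansiveness of $I-S_{i,j}$,

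$$R_j(x^k)\le(2+\omega^{-1/2})\sum_{k\le l<k+s}r_l\quad(k\ge k_j),\qquad \sum_{l\ge k_j}r_l^2\le1/\alpha.$$

Hence $\sum_{k\ge k_j}R_j(x^k)^2\le\Gamma-1$. So we can choose $k_{j+1}$ with

$$k_j<k_{j+1}\le k_j+\Gamma/\rho_j^2,\qquad R_j(x^{k_{j+1}})\le\rho_j.$$

We keep the iterates up to this index and write $x=x^{k_{j+1}}$.

Each step between $k_j$ and $k_{j+1}$ is given by a nonexpansive mapping that moves $\tilde z_j$ by at most $2R_j(\tilde z_j)$. So (b) yields $\|x-\tilde z_j\|\le\|x^{k_j}-\tilde z_j\|+2\Gamma\delta_j^2$, and then

$$\|x-z_j\|\le\|x^{k_j}-z_j\|+(2+2\Gamma)\delta_j^2.$$

Both distances here are at most $2$. Also, by (9) and (a),

$$\|x-z_{j+1}\|^2-\|x-z_j\|^2=2(1-\cos\delta_j)\langle x,z_j\rangle-2\sin\delta_j\langle x,\tau_j\rangle\le5\delta_j^2.$$

Consequently,

$$\|x^{k_{j+1}}-z_{j+1}\|^2\le\|x^{k_j}-z_j\|^2+(13+8\Gamma)\delta_j^2.$$

Thus $\|x^{k_j}-z_j\|\le1/4$ for all $j\ge j_0$. The guide contains every $e_n$ and $\|e_n-e_{n+1}\|=\sqrt2$, so $\{x^k\}$ is not a Cauchy sequence. □

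To obtain (a) and (b) together from Lemma 2.3, we shall use a splitting of $-\tau_j$ all of whose terms are orthogonal to one point near $z_j$. There is no bound on the norms of these terms, so approximate orthogonality would not be enough. The next lemma gives exact orthogonality.

**Lemma 3.3.** *Let $0\in C$, let $\{e_n\}$ be orthonormal with $|e_n|_0\to0$, and let $0<\varepsilon<1$. Call a pair of indices $a<a'$ $\varepsilon$-good if, for every $\theta\in[0,\pi/2]$, there are a point $\tilde z$ and an $\varepsilon$-splitting $(g_i)$ of $\sin\theta\,e_a-\cos\theta\,e_{a'}$ with*

$$\|\tilde z-\cos\theta\,e_a-\sin\theta\,e_{a'}\|\le\varepsilon,\qquad \langle g_i,\tilde z\rangle=0\quad(i\in L).$$

*Then every infinite set of indices has an infinite subset in which all pairs are $\varepsilon$-good.*

*Proof.* By Lemma 2.2, it suffices to find one $\varepsilon$-good pair in an arbitrary infinite set $\mathcal M$. Put $\gamma=\varepsilon/(2m+5)$. Cover $[-1,1]^{2m}$ by a finite number $Q$ of cubes of side $\gamma^2$, and let $N=2m+2Q+1$. By Lemma 2.3(a), after removing finitely many indices we may fix $\gamma^2$-splittings $(g_{n,i}^\pm)_{i\in L}$ of $\pm e_n$ for all $n\in\mathcal M$.

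We first separate the splittings that belong to different indices. For a finite set $S\subset\mathcal M$, let $\Pi_S$ be the orthogonal projection onto the span of $\{g_{n,i}^\pm:n\in S,\ i\in L\}$. Bessel's inequality gives $\sum_n\|\Pi_Se_n\|^2\le2m|S|$. Take $q>N$ indices from $\mathcal M$. The mean value of $\sum_{n\in\Lambda}\|\Pi_{\Lambda\setminus\{n\}}e_n\|^2$, over all $N$-element subsets $\Lambda$ of these indices, is at most

$$2mN\binom{q}{N-1}\Big/\binom qN=\frac{2mN^2}{q-N+1}.$$

Taking $q$ large, we obtain an $N$-element set $\Lambda$ for which the vectors $f_n=e_n-\Pi_{\Lambda\setminus\{n\}}e_n$, $n\in\Lambda$, satisfy

$$\|f_n\|\le1,\qquad\|f_n-e_n\|\le\gamma^2,\qquad\langle g_{l,i}^\pm,f_n\rangle=0\quad(l\in\Lambda\setminus\{n\},\ i\in L). \tag{10}$$

Next, put $u_n^\pm=(\langle g_{n,i}^\pm,f_n\rangle)_{i\in L}\in\mathbb R^m$. Among the vectors $u_n^+$, $n\in\Lambda$, select a basis of their span with maximal volume, and let $\Lambda^+$ be its index set. In the same way, select $\Lambda^-\subseteq\Lambda\setminus\Lambda^+$ for the vectors $u_n^-$, $n\in\Lambda\setminus\Lambda^+$. Each of the two sets has at most $m$ elements and may be empty.

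For each of the at least $2Q+1$ remaining indices $n$, Cramer's rule shows that the coordinates of $u_n^+$ and $u_n^-$ in the respective bases lie in $[-1,1]$. These coordinates, completed by zeros, form a point of $[-1,1]^{2m}$. Three indices $a<a'<a''$ give points in the same cube. Hence

$$u_{a''}^+-u_a^+=\sum_{l\in\Lambda^+}t_lu_l^+,\qquad u_{a''}^--u_{a'}^-=\sum_{l\in\Lambda^-}t_lu_l^-,\qquad |t_l|\le\gamma^2. \tag{11}$$

Given $\theta$, put $\lambda=\sin\theta\cos\theta$ and define

$$g_i=\sin\theta\,g_{a,i}^++\cos\theta\,g_{a',i}^-+\frac1\gamma\big(g_{a'',i}^++g_{a'',i}^-\big)+\gamma\sum_{l\in\Lambda^+}g_{l,i}^++\gamma\sum_{l\in\Lambda^-}g_{l,i}^-,$$

$$\tilde z=\cos\theta\,f_a+\sin\theta\,f_{a'}-\lambda\gamma f_{a''}+\frac\lambda\gamma\sum_{l\in\Lambda^+\cup\Lambda^-}t_lf_l.$$

By (10) and (11),

$$\big(\langle g_i,\tilde z\rangle\big)_{i\in L}=\lambda\Big(u_a^++u_{a'}^--u_{a''}^+-u_{a''}^-+\sum_{l\in\Lambda^+}t_lu_l^++\sum_{l\in\Lambda^-}t_lu_l^-\Big)=0.$$

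The distance from $\tilde z$ to $\cos\theta\,e_a+\sin\theta\,e_{a'}$ is at most $2\gamma^2+\gamma+2m\gamma\le\varepsilon$. Finally, $(g_i)$ is a splitting of

$$\sin\theta\,e_a-\cos\theta\,e_{a'}+\gamma\sum_{l\in\Lambda^+}e_l-\gamma\sum_{l\in\Lambda^-}e_l$$

with error at most $\gamma^2(2+2/\gamma+2m\gamma)\le5\gamma$. Dropping the last two sums adds at most $2m\gamma$ to the error. So the pair $a<a'$ is $\varepsilon$-good. □

We can now prove the main theorem.

**Theorem 3.4.** *Let $C_1,\dots,C_m$ be closed convex subsets of $H$ with non-empty intersection $C$, and let $J\subseteq L$. Fix parameters $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,2)$ and weights satisfying (7). The following statements are equivalent.*

(i) *Condition (R$_J$) holds.*

(ii) *For every $J$-admissible family, every sequence generated by the scheme converges strongly to a point of $C$.*

(iii) *The unperturbed scheme converges strongly from every starting point for every $J$-admissible family of projections $T_i^k=P_{C_i^k}$ such that $C_i^k\supseteq C_i$ for all $i$, and $C_i^k\to C_i$ in the Hausdorff distance for $i\in J$.*

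(iv) *Scheme (2) converges strongly from every starting point whenever the $T_i$ are locally Lipschitzian demiclosed cutters with $\mathrm{Fix}(T_i)=C_i$, boundedly regular for $i\in J$.*

For $J=L$, admissibility in (iii) and demiclosedness in (iv) follow from the other requirements.

*Proof.* Lemma 3.1 shows that (i) implies (ii). Clearly, (ii) implies (iii) and (iv). We assume that (R$_J$) fails and disprove both (iii) and (iv).

After a translation, a dilation (see (6)) and passage to a subsequence, we have $0\in C$ and a sequence $v_n\rightharpoonup0$ with $\|v_n\|\to2$, $|v_n|_0\to0$ and $d(v_n,C_i)\to0$ for $i\in J$. Pass to a further subsequence along which the projection of $v_n$ onto the span of its predecessors tends to zero. The Gram–Schmidt process then gives an orthonormal sequence with $\|v_n-2e_n\|\to0$. Thus

$$|e_n|_0\to0,\qquad d(2e_n,C_i)\to0\quad(i\in J). \tag{12}$$

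By Lemma 3.3, there are infinite sets $\mathcal M_1\supseteq\mathcal M_2\supseteq\cdots$ such that all pairs in $\mathcal M_n$ are $(\pi2^{-n-1})^2$-good. Select increasing indices, the $n$-th one from $\mathcal M_n$, and relabel. Let $\{z_j\}$ be the guide of the resulting sequence $\{e_n\}$. For each $j$, we have a point $\tilde z_j$ and a $\delta_j^2$-splitting $(g_{i,j})_{i\in L}$ of $-\tau_j$ with

$$\|\tilde z_j-z_j\|\le\delta_j^2,\qquad\langle g_{i,j},\tilde z_j\rangle=0\quad(i\in L).$$

In particular, $\tilde z_j\rightharpoonup0$. Each $z_j$ lies in the corresponding triangle $\mathrm{co}\{0,2e_n,2e_{n+1}\}$, so (12) gives $d(\tilde z_j,C_i)\to0$ for $i\in J$.

Choose $\rho_j\in(0,1]$ with $2\rho_j\sum_i\|g_{i,j}\|\le\delta_j$. For $0\le\kappa_j\le\delta_j^2\rho_j^2/2$, put

$$D_{i,j}=\overline{\mathrm{co}}(C_i\cup\{\tilde z_j\}),\qquad S_{i,j}=(1-\kappa_j)P_{D_{i,j}}+\kappa_jP_{C_i}.$$

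Since $\|P_{D_{i,j}}x-P_{C_i}x\|\le\|x-P_{C_i}x\|\le\|x\|$, we have

$$\big|\,\|x-S_{i,j}x\|-d(x,D_{i,j})\big|\le\kappa_j\|x\|. \tag{13}$$

As $\|\tilde z_j\|\le2$, this gives condition (b) of Lemma 3.2. If $x\in B$ and $R_j(x)\le\rho_j$, then $d(x,D_{i,j})\le2\rho_j$ for all $i$. Lemma 2.3(b) then gives $-\langle x,\tau_j\rangle\le\delta_j^2+\delta_j$, so condition (a) holds too. Lemma 3.2 provides mappings $T_i^k=S_{i,j}$, $k_j\le k<k_{j+1}$, and a sequence $\{x^k\}$ that does not converge strongly.

This family is $J$-admissible. Indeed, by (13), it suffices to consider bounded sequences with $d(y_n,D_{i,j_n})\to0$ and $j_n\to\infty$. Their weak cluster points lie in $C_i$, because $D_{i,j}\subseteq C_i+[0,\tilde z_j]$ and $\tilde z_j\rightharpoonup0$. For $i\in J$, the Hausdorff distance between $D_{i,j}$ and $C_i$ equals $d(\tilde z_j,C_i)$ and tends to zero, so $d(y_n,C_i)\to0$. We now make two choices of $\kappa_j$.

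*Case 1.* $\kappa_j=0$ for all $j$. Then the $T_i^k$ are projections as in (iii), and (iii) fails.

*Case 2.* $\kappa_j>0$ for all $j$. Then $\mathrm{Fix}(T_i^k)=C_i$ by (5). We construct mappings independent of $k$ that generate the same sequence.

By Lemma 3.1, $x^k\rightharpoonup p\in C$. Since $\|x^k-p\|$ is non-increasing and does not tend to zero, $\{x^k\}$ has no strong cluster point. Fix $i$ and let

$$E_i=\{k:\omega_i^k>0,\ x^k\notin C_i\}.$$

For $k\in E_i$ we have $r_k>0$, so $\|x^l\|<\|x^k\|$ for all $l>k$ by (8). Hence the points $x^k$, $k\in E_i$, are distinct. Surround them by pairwise disjoint closed balls $B_k=x^k+\beta_kB$ with $0<\beta_k\le1/(k+1)$. This family of balls is locally finite. Define

$$T_ix=P_{C_i}x+\sum_{k\in E_i}\max\Big\{0,1-\frac{\|x-x^k\|}{\beta_k}\Big\}\,(T_i^kx-P_{C_i}x).$$

Then $T_i$ is a locally Lipschitzian $C_i$-cutter. If $\omega_i^k>0$, then $T_ix^k=T_i^kx^k$: either $k\in E_i$, or $x^k\in C_i$ and both sides equal $x^k$. So (2) generates $\{x^k\}$.

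It remains to check admissibility. Let $\{y_n\}$ be bounded with $T_iy_n-y_n\to0$. Every subsequence has a further subsequence that either meets only finitely many of the balls, or satisfies $y_n\in B_{l_n}$ with $l_n\to\infty$.

In the first situation, $T_iy_n$ is a convex combination of some $P_{D_{i,j}}y_n$ and of $P_{C_i}y_n$, and the coefficient of the latter is at least a fixed $\kappa>0$. By (5),

$$\kappa\,d(y_n,C_i)^2\le\langle y_n-T_iy_n,y_n\rangle\to0.$$

In the second situation, $y_n-x^{l_n}\to0$. By Lemma 3.1, $y_n\rightharpoonup p\in C_i$, and $d(y_n,C_i)\to0$ if $i\in J$. Thus the $T_i$ have all the properties listed in (iv), and (iv) fails. □

**Corollary 3.5.** *Bounded regularity of $\{C_i\}$ implies (R$_L$). If $C$ is boundedly compact or affine, the converse holds, so each statement of Theorem 3.4 with $J=L$ is then equivalent to bounded regularity.*

*Proof.* Let the family be boundedly regular and let $y_n$, $p$ be as in (R$_L$). By (6),

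$$\|y_n-p\|^2\le\|y_n-p\|\,d(y_n,C)+\langle y_n-p,P_Cy_n-p\rangle\to0.$$

Conversely, assume (R$_L$) and let $\{y_n\}$ be bounded with $\max_id(y_n,C_i)\to0$. Its weak cluster points lie in $C$. If $C$ is boundedly compact, then $|y_n-p|_p\to0$ along every subsequence with a weak limit $p$. Such a subsequence converges strongly, and hence $d(y_n,C)\to0$.

If $C$ is affine, we may assume that it is a subspace. Then $C_i+C=C_i$, so the vectors $v_n=y_n-P_Cy_n$ satisfy $\max_id(v_n,C_i)\to0$. Their weak cluster points lie in $C\cap C^\perp=\{0\}$, and $|v_n|_0=0$. So $v_n\to0$. □

We turn to the setting of [7], where the mappings are nonexpansive and no regularity is assumed. Let $Y=\mathrm{span}(C-C)$, with no closure taken. The codimension of the affine hull of $C$ means $\dim(H/Y)$.

**Lemma 3.6.** *Condition (R$_\emptyset$) holds if and only if $\dim(H/Y)<\infty$.*

*Proof.* Let $p\in C$, $K=(C-p)\cap B$, and let $Z$ be a finite-dimensional subspace. The set $\mathrm{co}(K\cup-K)+(Z\cap B)$ is weakly compact, convex and symmetric. It spans $Y+Z$, and its support function is $|v|_p+\|P_Zv\|$. By Baire's theorem, $Y+Z=H$ if and only if this set contains a ball about $0$. This means that, for some $\beta>0$,

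$$\beta\|v\|\le|v|_p+\|P_Zv\|\quad\text{for all }v\in H.$$

If $\dim(H/Y)<\infty$, such an inequality holds for each $p$ and gives (R$_\emptyset$).

Otherwise it fails for every $Z$ and $\beta$. We can then choose unit vectors $v_n$ with $|v_n|_p+\|P_{Z_n}v_n\|\le1/n$, where $Z_n=\mathrm{span}\{v_1,\dots,v_{n-1}\}$. They converge weakly to zero, and the sequence $p+v_n$ violates (R$_\emptyset$). □

**Lemma 3.7.** *Let $0\in C$, and suppose that some orthonormal sequence $\{w_n\}$ satisfies $|w_n|_0\to0$. Then there is a guide $\{z_j\}$ such that each $-\tau_j$ has a $\delta_j$-splitting $(g_{i,j})_{i\in L}$ with $\langle g_{i,j},z_l\rangle\le0$ for all $l\ge j$ and $i\in L$.*

*Proof.* We claim that for each $\varepsilon\in(0,1]$ and each integer $q\ge1$ there are an index $i_0$, vectors $h_i$, $i\in L$, and a subspace $V$ of dimension at least $q$ with the following property: for every $v\in V\cap B$, adding $v$ to the $i_0$-th term of $(h_i)$ gives an $\varepsilon$-splitting of $v$.

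Put $N=mq$ and $\eta=\varepsilon/(10mN)$. By Lemma 2.3(a), after discarding initial terms, we have $\eta$-splittings $(g_{n,i}^\pm)$ of $\pm w_n$ for $n\le N$. For $\xi\in\mathbb R^N$, define

$$W_i\xi=\sum_{n\le N}\xi_ng_{n,i}^+,\qquad h_i=2m\sum_{n\le N}(g_{n,i}^++g_{n,i}^-).$$

Then $(h_i)$ is a $4mN\eta$-splitting of $0$. For $\|\xi\|\le1$, the vector $h_i+2mW_i\xi$ is a non-negative combination of the $g_{n,i}^\pm$, and $\sigma_i(h_i+2mW_i\xi)\le6mN\eta$. Also,

$$\Big\|\sum_iW_i\xi\Big\|\ge(1-\sqrt N\eta)\|\xi\|\ge\|\xi\|/2.$$

Let $X_i$ be the span of the eigenvectors of $W_i^*W_i$ with eigenvalues at least $(2m)^{-2}$. By the last inequality, no non-zero $\xi$ is orthogonal to all the $X_i$. Hence $\dim X_{i_0}\ge q$ for some $i_0$. Put $V=W_{i_0}X_{i_0}$. Then $\dim V\ge q$, and each $v\in V\cap B$ equals $2mW_{i_0}\xi$ for some $\xi$ with $\|\xi\|\le1$. This proves the claim.

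One index $i_0$ occurs for infinitely many of the pairs $(\varepsilon,q)=(1/q,q)$, and so it serves for all pairs. With this index, take $(h_{n,i})_{i\in L}$ and $V_n$ corresponding to $\varepsilon=2^{-n-1}$ and $q=m(n+1)+n$. Then choose successively unit vectors $e_n\in V_n$ orthogonal to $e_1,\dots,e_{n-1}$ and to all $h_{l,i}$ with $l\le n+1$.

Let $\{z_j\}$ be the guide of $\{e_n\}$. If $\tau_j=-\sin\theta\,e_n+\cos\theta\,e_{n+1}$, put

$$g_{i,j}=h_{n,i}+h_{n+1,i}\quad(i\ne i_0),\qquad g_{i_0,j}=h_{n,i_0}+h_{n+1,i_0}-\tau_j.$$

This is a splitting of $-\tau_j$ with error at most $2^{-n}\le\delta_j$. For $l\ge j$, the point $z_l$ is orthogonal to all $h_{n,i}$ and $h_{n+1,i}$. The required inequalities now follow from (9). □

**Theorem 3.8.** *Let the sets and the parameters be as in Theorem 3.4.*

(a) *If $\dim(H/Y)<\infty$, then, for all firmly nonexpansive $T_i$ with $\mathrm{Fix}(T_i)=C_i$, every sequence generated by the scheme with $T_i^k=T_i$ converges strongly to a point of $C$.*

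(b) *If $\dim(H/Y)=\infty$, then there are firmly nonexpansive $T_i$ with $\mathrm{Fix}(T_i)=C_i$ for which (2) fails to converge strongly from some starting point. They can be chosen independently of the parameters and in the form $T_i=I-\nabla\varphi_i$, where $\varphi_i$ is convex and has a $1$-Lipschitzian gradient.*

*Proof.* Part (a) follows from Lemma 3.6 and Theorem 3.4, because the family is $\emptyset$-admissible.

In (b), condition (R$_\emptyset$) fails. As in (12), we may assume that the hypothesis of Lemma 3.7 holds. Take the guide and the splittings from that lemma, and put

$$D_{i,j}=\overline{\mathrm{co}}\big(C_i\cup\{z_l:l\ge j\}\big).$$

Since $z_l\rightharpoonup0\in C_i$, the support functions of these sets decrease pointwise to $\sigma_i$. Thus $\cap_jD_{i,j}=C_i$. Starting with $\varepsilon_0=1/2$, choose recursively $\rho_j\in(0,1]$ and $\varepsilon_{j+1}$ so that

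$$\sqrt{\rho_j/\varepsilon_j}\,\sum_i\|g_{i,j}\|\le\delta_j,\qquad \varepsilon_{j+1}=\tfrac12\min\{\varepsilon_j,\delta_j^2\rho_j^2\}.$$

Define

$$\varphi_i(x)=\frac12\sum_j\varepsilon_jd(x,D_{i,j})^2,\qquad T_i=I-\nabla\varphi_i=I-\sum_j\varepsilon_j(I-P_{D_{i,j}}).$$

As $\sum_j\varepsilon_j\le1$, each $T_i$ is firmly nonexpansive. By (5),

$$\langle x-T_ix,x\rangle\ge\sum_j\varepsilon_jd(x,D_{i,j})^2, \tag{14}$$

so $\mathrm{Fix}(T_i)=C_i$.

We apply Lemma 3.2 with $S_{i,j}=T_i$ and $\tilde z_j=z_j$. If $x\in B$ and $R_j(x)\le\rho_j$, then (14) gives $d(x,D_{i,j})\le\sqrt{\rho_j/\varepsilon_j}$. So condition (a) follows from Lemma 2.3(b). Since $z_j\in D_{i,l}$ for $l\le j$, we also have $R_j(z_j)\le\sum_{l>j}\varepsilon_l\le\delta_j^2\rho_j^2$, which is condition (b). The lemma gives the required starting point. □

**Remark 3.9.** 1. Necessity in Theorem 3.4 refers to a class of mappings. A particular choice may converge strongly although (R$_L$) fails. Exact alternating projections onto two closed subspaces with a non-closed sum are an example.

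2. For $J\ne\emptyset$, the counterexamples consist either of projections that depend on $k$ or of fixed locally Lipschitzian cutters. For fixed firmly nonexpansive mappings, we have proved that (R$_J$) is sufficient for every $J$, but we claim necessity only for $J=\emptyset$.

## 4. Applications and examples

### 4.1 Applications to networked systems

The method in [7] alternates a step $x\mapsto x-t_k\mu_kFx$ with a sweep through a fixed number of blocks of nonexpansive mappings $S_i$. Put $T_i=(I+S_i)/2$, double the relaxation parameters, and count each block as one step. If $\sum_kt_k\mu_k\|Fx^k\|<\infty$, the method becomes an instance of the scheme in Section 3.

So, when $\dim(H/Y)<\infty$, the condition $\sum_kt_k=\infty$ of [7] is not needed for strong convergence to a feasible point: summable steepest-descent steps, or none, will do. The limit need not then solve the variational inequality. When $\dim(H/Y)=\infty$, omitting these steps destroys strong convergence for some mappings with the same fixed point sets.

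As an example, consider time-dependent allocations in $H=L^2([0,1];\mathbb R^n)$, with non-negative cone $H_+$. Assume the following.

(a$_1$) Each user $i<m$ has a closed convex demand set with $C_i+H_+\subseteq C_i$.

(a$_2$) Some allocation $p$ that meets all demands is an interior point of the closed convex capacity set $C_m$.

Then $C\supseteq p+(H_+\cap\beta B)$ for some $\beta>0$, and so $Y=H_+-H_+=H$. By Theorem 3.8(a), the scheme converges strongly whichever nonexpansive mappings $S_i$ with $\mathrm{Fix}(S_i)=C_i$ the participants use. All the demand sets may have empty interior.

### 4.2 Convex optimization and examples

Let $\varphi_i$ be convex functions with $1$-Lipschitzian gradients and $\operatorname{argmin}\varphi_i=C_i$. The mappings $I-\nabla\varphi_i$ are firmly nonexpansive (see [3]), and (2) becomes the block gradient method

$$x^{k+1}=x^k-\alpha_k\sum_i\omega_i^k\nabla\varphi_i(x^k).$$

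By Theorem 3.8, with the parameters of Section 3 it converges strongly for all such functions and all starting points exactly when $\dim(H/Y)<\infty$.

This holds under (c$_3$) or (c$_5$). In an infinite-dimensional space it can fail under each of (c$_1$), (c$_2$) and (c$_4$). For (c$_2$), take two externally tangent balls. For (c$_1$) and (c$_4$), take a ball and its centre. So these three conditions do not extend from projections to arbitrary firmly nonexpansive mappings.

For closed subspaces $C_i$, bounded regularity is equivalent to the closedness of $C_1^\perp+\dots+C_m^\perp$ (see [2]). By Corollary 3.5, if this sum is not closed, strong convergence fails for some outer approximations that converge in the Hausdorff distance.

Finally, we show that (R$_L$) is strictly weaker than bounded regularity. In $H=\mathbb R\times\ell^2\times\ell^2$, let

$$C_1=\{(t,y,w):t=0,\ w=0\},\qquad C_2=\{(t,y,w):t+y_n/n\ge0\ \text{for all }n\}.$$

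Then $C=\{0\}\times\ell^2_+\times\{0\}$. Let $e_n$ be the $n$-th unit vector of $\ell^2$. The point $(0,-e_n,0)\in C_1$ is within $1/n$ of $C_2$ and at distance $1$ from $C$. So the pair is not boundedly regular.

On the other hand, for $p\in C$ and $v=(t,y,w)$,

$$|v|_p\ge\max\{\|y^+\|,\|y^-\|\},\qquad d(p+v,C_1)^2=t^2+\|w\|^2.$$

Hence $\|v\|^2\le2|v|_p^2+d(p+v,C_1)^2$, which gives (R$_{\{1\}}$) and therefore (R$_L$). Here $C$ has empty relative interior and $\dim(H/Y)=\infty$. Thus (2) converges strongly for all firmly nonexpansive $T_1,T_2$ with these fixed point sets as soon as $T_1$ is boundedly regular, and this assumption cannot be dropped.

## 5. Conclusion

For block-iterative schemes with intermittent control and relaxation parameters in a compact subinterval of $(0,2)$, condition (R$_L$) is the exact replacement for (c$_1$)–(c$_5$) and for bounded regularity of the sets. This holds both for the class of boundedly regular cutters and for projections onto Hausdorff convergent outer approximations. For the class of all firmly nonexpansive mappings with prescribed fixed point sets, only their intersection matters: its algebraic affine hull must have finite codimension. We have not determined the exact condition for fixed mappings that are both firmly nonexpansive and boundedly regular.

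## References

[1] A. Arakcheev, H. H. Bauschke, *Fejér and Fejér\* monotonicity: new results and limiting examples*, arXiv:2512.17039 (2025).

[2] H. H. Bauschke, J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Review, **38(3)** (1996), 367–426.

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] H. H. Bauschke, D. Noll, H. M. Phan, *Linear and strong convergence of algorithms involving averaged nonexpansive operators*, J. Math. Anal. Appl., **421** (2015), 1–20.

[5] H. H. Bauschke, T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829 (2026).

[6] J. M. Borwein, B. Sims, M. K. Tam, *Norm convergence of realistic projection and reflection methods*, Optimization, **64** (2015), 161–178.

[7] N. Buong, N. G. Dang, *Iterative schemes for variational inequalities with boundedly Lipschitzian and strongly monotone mappings*, Mat. Vesnik, **78(2)** (2026), 95–107.

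[8] D. Butnariu, Y. Censor, *Strong convergence of almost simultaneous block-iterative projection methods in Hilbert spaces*, J. Comput. Appl. Math., **53** (1994), 33–42.

[9] A. Cegielski, S. Reich, R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim., **28** (2018), 1508–1532.

[10] C. A. De Bernardi, E. Miglierina, *A variational approach to the alternating projections method*, arXiv:1907.13402 (2019).

[11] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

[12] L. G. Gubin, B. T. Polyak, E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., **7(6)** (1967), 1–24.

[13] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[14] J.-J. Moreau, *Un cas de convergence des itérées d'une contraction d'un espace hilbertien*, C. R. Acad. Sci. Paris Sér. A, **286** (1978), 143–144.

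[15] F. P. Ramsey, *On a problem of formal logic*, Proc. London Math. Soc., **30** (1930), 264–286.

[16] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications (D. Butnariu, Y. Censor, S. Reich, Eds), North-Holland, Amsterdam, (2001), 473–504.
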